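\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The sharp impulse rate for near-optimal stabilization\\ by periodic impulse controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many impulses per unit time are needed, in the worst case, to stabilize a linear system at no more than $\kappa$ times its optimal continuous-time LQ cost. The system is posed in a Hilbert space, is stabilizable, and has finitely many bounded scalar inputs and a coercive state weight. The square of each impulse is weighted by the rate at which its controller acts. If $P$ solves the Riccati equation, then every average rate above
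\[
\frac{\tr(B^*PB)}{\log\kappa+\kappa^{-1}-1}
\]
suffices, with suitable periodic instants and a periodic feedback law. For every $\kappa>1$ the constant is optimal, already among finite-dimensional systems with a single input. The optimality rests on a multiscale construction of spaces of exponential sums that no periodic set below the critical density can sample well. We also show that equidistant instants obey no dimension-free bound. For each finite-dimensional system, the least rate multiplied by $\log\kappa$ tends, as $\kappa\to\infty$, to twice the sum of the unstable eigenvalues.
\end{abstract}

\section{Introduction}

\subsection{Control system and strategy}

Let $A$ generate a $C_0$-semigroup $e^{tA}$ on a real separable Hilbert space $H$. Let $b_1,\dots,b_m\in H$, and write $Bv:=\sum_kv_kb_k$ for $v\in\R^m$. Let $Q$ be a bounded self-adjoint operator on $H$. \emph{Throughout, $(A,B)$ is exponentially stabilizable and $Q\geq q_0I$ for some $q_0>0$.} We call $(A,B,Q)$ a system. The usual LQ theory \cite[Chapter 6]{CZ} provides a bounded operator $P\geq0$ with
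\begin{equation}\label{LQ}
\ip{Px_0}{x_0}=\min\Big\{\int_0^\infty\big(\ip{Qx}{x}+|v|^2\big)dt\;:\;x'=Ax+Bv,\ x(0)=x_0\Big\}.
\end{equation}

A \emph{schedule} is a sequence $\Sigma=(t_j,k_j)_{j\in\mathbb Z}$ in $\R\times\{1,\dots,m\}$ such that, for some integer $\hbar\geq1$ and some $T>0$,
\[
t_j<t_{j+1},\qquad t_{j+\hbar}=t_j+T,\qquad k_{j+\hbar}=k_j\qquad(j\in\mathbb Z).
\]
Controller $k$ acts at the rate $\rho_k:=\#\{1\leq j\leq\hbar:k_j=k\}/T$. The \emph{rate} of $\Sigma$ is $\rho:=\sum_k\rho_k=\hbar/T$. Given an initial time $s$, we consider the periodic impulse control system
\begin{equation}\label{imp}
\begin{cases}
x'(t)=Ax(t),& t>s,\ t\notin\{t_j\},\\
x(t_j^+)=x(t_j)+b_{k_j}u_j,& t_j>s,\\
x(s^+)=x_0,
\end{cases}
\end{equation}
in the mild sense, with $u_j\in\R$. Its value function is
\begin{equation}\label{value}
V_\Sigma(s,x_0):=\inf_{(u_j)}\Big\{\int_s^\infty\ip{Qx}{x}\,dt+\sum_{t_j>s}\rho_{k_j}u_j^2\Big\}.
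\end{equation}
Two comments explain this setting.
\begin{itemize}
\item The strategy comes from Qin, Wang and Yu \cite{QWY}, where several controllers act in turn at periodic instants. For $m=1$ and $H=\R^n$, \eqref{imp} is their system with all control matrices equal to $b_1$. For $m>1$, we treat the order of the controllers as part of the design.
\item The weight $\rho_k$ makes \eqref{LQ} and \eqref{value} comparable. Spreading an impulse $u$ over the mean waiting time $1/\rho_k$ gives an input of energy $\rho_ku^2$. With this weight, no schedule beats \eqref{LQ} on average over $s$ (see Lemma \ref{feedback}).
\end{itemize}

\subsection{Main problems}

Let $\kappa>1$. A schedule is called \emph{$\kappa$-optimal} if
\[
V_\Sigma(s,x_0)\leq\kappa\ip{Px_0}{x_0}\quad\text{for all }s\in\R\text{ and }x_0\in H.
\]
We write $\rho_*(\kappa)$ for the infimum of the rates of $\kappa$-optimal schedules. We study three problems.
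\begin{itemize}
\item Which quantity attached to the system controls $\rho_*(\kappa)$?
\item What is the exact trade-off between the rate and the loss $\kappa$?
\item Can equidistant instants achieve this trade-off?
\end{itemize}

The location of the impulse instants is one of the main problems in \cite{QWY}. For a controllable single-input pair in $\R^n$, the sufficient condition of \cite[Theorem 1.3]{QWY} asks for $\hbar(n+2)$ instants in every interval of length $\pi/\max_{z\in\sigma(A)}|\operatorname{Im}z|$. This density grows with the dimension and with the highest frequency, and it comes with no bound on the cost. The same paper leaves open the extension to infinite dimensions and the relation between its feedback law and the usual LQ feedback. The problems above join these questions.

\subsection{Main results}

Put
\begin{equation}\label{Iphi}
\I:=\tr(B^*PB)=\sum_{k=1}^m\ip{Pb_k}{b_k},\qquad\varphi(\kappa):=\log\kappa+\frac1\kappa-1 .
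\end{equation}
In finite dimensions, $\I=\tr A-\tr(A-BB^*P)$ is the total leftward shift of the eigenvalues under the optimal feedback. The first theorem gives a sufficient rate.

\begin{theorem}\label{upper}
For every system, every $\kappa>1$ and every $R>\I/\varphi(\kappa)$, there is a $\kappa$-optimal schedule of rate at most $R$. For such a schedule, $V_\Sigma(t_j,x)=\ip{P_jx}{x}$ with bounded operators $P_j=P_{j+\hbar}\geq0$. The periodic feedback law
\begin{equation}\label{law}
u_j=-\big(\rho_{k_j}+\ip{P_jb_{k_j}}{b_{k_j}}\big)^{-1}\ip{P_jb_{k_j}}{x(t_j)}
\end{equation}
attains \eqref{value} and makes \eqref{imp} exponentially stable.
\end{theorem}

The second theorem is the principal result. It shows that the function $\varphi$ cannot be improved at any point.

\begin{theorem}\label{lower}
For every $\kappa>1$ and every $c<1/\varphi(\kappa)$, there is a finite-dimensional controllable system with $m=1$ that has no $\kappa$-optimal schedule of rate at most $c\,\I$. Consequently,
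\begin{equation}\label{exact}
\sup\frac{\rho_*(\kappa)}{\I}=\frac1{\log\kappa+\kappa^{-1}-1}\qquad\text{for every }\kappa>1.
\end{equation}
The supremum may be taken over all systems with $B\neq0$, or only over the finite-dimensional ones with a single input.
\end{theorem}

We add some remarks on these two theorems.
\begin{itemize}
\item The dimension, the frequencies of $A$ and the number of controllers enter only through $\I$.
\item In the worst case, a relative loss $\varepsilon$ requires $(2+o(1))\,\I/\varepsilon^2$ impulses per unit time as $\varepsilon\to0$.
\item The law \eqref{law} has the form found in \cite[Theorem 1.1]{QWY}. What is new in Theorem \ref{upper} is the choice of the instants and the bound on their rate.
\item Theorem \ref{upper} bounds the average rate. It gives no bound on the period or on the shortest gap. Theorem \ref{lower} allows arbitrary periods and arbitrarily short gaps.
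\end{itemize}

The third theorem concerns individual systems and equidistant instants. For a matrix $A$, let $h_A$ be the sum, with multiplicity, of its eigenvalues with positive real part.

\begin{theorem}\label{individual}
\begin{enumerate}
\item[(i)] If $\dim H<\infty$, the rate of every $\kappa$-optimal schedule satisfies $\rho\log(1+\kappa\I/\rho)\geq2h_A$. Moreover,
\[
\lim_{\kappa\to\infty}\rho_*(\kappa)\log\kappa=2h_A .
\]
\item[(ii)] Let $\kappa>1$, and let $n$ be a positive integer with $n^2\geq12\sqrt\kappa$. There is a single-input system on $\R^{4n}$ with $\I\leq1$ for which every $\kappa$-optimal schedule with equidistant instants has rate greater than $n/(96\pi\sqrt\kappa)$.
\end{enumerate}
\end{theorem}

For the systems in (ii), Theorem \ref{upper} gives $\rho_*(\kappa)\leq1/\varphi(\kappa)$ for all $n$. So the unevenly spaced periodic instants allowed in \cite{QWY} can save a factor proportional to the dimension.

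\subsection{Novelties of this paper}
\begin{itemize}
\item Formula \eqref{exact} is exact for every $\kappa$, and it holds for one time-invariant input. The vectors available to the designer then lie on a single orbit $e^{-tA}b_1$, and he may choose any points on it with full knowledge of $A$. Lower bounds built from generic families of vectors do not apply to this situation.
\item We obtain the lower bound by adding slower and slower unstable modes. Each new group of modes reduces a test function at the impulse instants. The price is a long, weak tail, and for most initial times no schedule samples this tail much better than Lebesgue measure does. Optimizing the successive reductions produces exactly $\varphi$.
\item The upper bound comes from a deterministic threshold rule for a Fredholm determinant, and it works directly in Hilbert spaces.
\end{itemize}

\subsection{Related works}
\begin{itemize}
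\item The density condition in \cite{QWY} rests on the controllability theorem of Qin and Wang \cite{QW}. Yan and Yu \cite{YY} characterized stabilizability at given periodic instants in Hilbert spaces, by a Riccati equation and by weak observability.

\item For sample-and-hold controls, Bourdin and Tr\'elat \cite{BT} proved convergence of the Riccati matrices as the step tends to zero, and Bini and Buttazzo \cite{BB} studied optimal sampling patterns. Antunes and Hespanha \cite{AH} showed that even spacing is optimal in $h_2$ and $h_\infty$ problems in which the whole state is sampled.

\item Siami, Olshevsky and Jadbabaie \cite{SOJ} used the barrier method of Batson, Spielman and Srivastava \cite{BSS} to approximate a finite-horizon controllability Gramian, with a number of activations proportional to the dimension. See \cite{survey} for a survey of sparse scheduling.

\item The closest antecedent of Lemma \ref{threshold} is the online row sampling of Cohen, Musco and Pachocki \cite{CMP}. They approximate all partial sums of rank-one matrices by a randomized barrier method with variable weights, and they count samples through a log-determinant. Our rule is a one-sided deterministic relative of theirs. Their lower bound is sharp up to a constant factor and concerns online algorithms on general streams. Lower bounds for graph sparsifiers are given in \cite{ST}.

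\item Frames of exponentials whose density is controlled by the measure of the spectrum, and not by its diameter, were constructed in \cite{NOU,Bo}. An obstruction valid for all sets of nodes appears in \cite{KNO}, which constructs a set with no Riesz basis of exponentials.

\item The sum of the unstable eigenvalues is the known threshold for stabilization under data-rate and signal-to-noise constraints \cite{NE,BMF}. The inequality in Theorem \ref{individual}(i) uses a volume argument of the kind familiar from data-rate theorems.
\end{itemize}

\subsection{Plan of this paper}
Theorem \ref{upper} is proved in Section 2, and Theorems \ref{lower} and \ref{individual} in Section 3. Section 4 lists some remaining questions.

\section{Proof of main results (Part I)}

This section proves Theorem \ref{upper}. For a vector $r$ with nonnegative entries, we write $|r|:=\sum_kr_k$.

\subsection{On the LQ problem}

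\begin{lemma}\label{feedback}
Let $\Sigma$ be $\kappa$-optimal. Then $V_\Sigma(s,\cdot)$ is a bounded quadratic form, and \eqref{law} is optimal and exponentially stabilizing. Moreover, $T^{-1}\int_0^TV_\Sigma(s,x_0)\,ds\geq\ip{Px_0}{x_0}$.
\end{lemma}

\begin{proof}
As a partial infimum of a nonnegative quadratic form, $V_\Sigma(s,\cdot)$ is a quadratic form. It is bounded by assumption and $T$-periodic in $s$. If $t_j$ is the first instant after $s$, dynamic programming gives
\begin{equation}\label{DP}
V_\Sigma(s,x_0)=\int_s^{t_j}\ip{Qx}{x}\,dt+\min_{u\in\R}\big\{\rho_{k_j}u^2+V_\Sigma(t_j,x(t_j)+b_{k_j}u)\big\},
\end{equation}
and the minimizer is \eqref{law}. Put $y(t):=V_\Sigma(t,x(t^+))$ along the closed loop. By \eqref{DP}, $y(t)-y(t')$ is the cost spent on $(t,t']$. So the total cost is at most $y(s)$, and the feedback is optimal.

Since $Q$ is coercive, there is $c>0$ with
\[
y(t)-y(t+1)\geq q_0\int_t^{t+1}\|x\|^2\geq c\,y(t+1).
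\]
Hence $y$ decays exponentially. The closed-loop evolution is uniformly bounded on intervals of length one. Thus $\|x(t+1)\|^2\leq C\int_t^{t+1}\|x\|^2\leq Cy(t)/q_0$, which proves stability.

Let $(x^s,u^s)$ be the optimal pair starting from $x_0$ at time $s$. The average $\bar x(t):=T^{-1}\int_0^Tx^s(s+t)\,ds$ is the mild solution of $\bar x'=A\bar x+Bv$, $\bar x(0)=x_0$, where
\[
v_k(t):=\frac1T\sum_{j:\;k_j=k,\ 0\leq t_j-t<T}u_j^{t_j-t}.
\]
This sum has $\rho_kT$ terms. By the Cauchy--Schwarz inequality, the cost of $(\bar x,v)$ is at most $T^{-1}\int_0^TV_\Sigma(s,x_0)\,ds$. This proves the last claim.
\end{proof}

We next consider a finite horizon $[0,L]$ with terminal cost $\Theta\ip{Px(L)}{x(L)}$, where $\Theta\geq1$. In $\mathcal H:=L^2(0,L;H)\oplus H$ define
\[
O_tx:=\Big(1_{(t,L)}Q^{1/2}e^{(\cdot-t)A}x,\ (\Theta P)^{1/2}e^{(L-t)A}x\Big),\qquad g_k(t):=O_tb_k .
\]
Each $g_k:[0,L]\to\mathcal H$ is continuous. A \emph{block} of length $L$ with \emph{prices} $r\in(0,\infty)^m$ is a finite list of pairs $(t_j,k_j)$ with $t_j\in[0,L]$, in which the impulse $u_j$ costs $r_{k_j}u_j^2$. Define the trace class operators
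\[
W_s:=\sum_k\int_s^Lg_k(t)\otimes g_k(t)\,dt,\qquad G_s:=\sum_{t_j>s}r_{k_j}^{-1}\,g_{k_j}(t_j)\otimes g_{k_j}(t_j).
\]
For a bounded operator $K$, one has $\min_v(\|f+Kv\|^2+\|v\|^2)=\ip{(I+KK^*)^{-1}f}{f}$. So the optimal cost from $(s,x)$ is $\ip{(I+W_s)^{-1}O_sx}{O_sx}$ with continuous controls, and $\ip{(I+G_s)^{-1}O_sx}{O_sx}$ with the block.

For $\Theta=1$, dynamic programming shows that the former cost equals $\ip{Px}{x}$. Choose $c_0>0$ with $Q\geq c_0P$. Along the optimal trajectory of \eqref{LQ}, $\ip{Px}{x}$ decays at least like $e^{-c_0t}$, and we may use this trajectory for any $\Theta$. Therefore, if a block satisfies
\begin{equation}\label{domination}
I+G_s\geq\kappa^{-1}(I+W_s)\quad\text{for all }s\in[0,L],
\end{equation}
then its optimal cost from $(s,x)$, including the terminal cost, is at most
\begin{equation}\label{blockcost}
\kappa\big(1+(\Theta-1)e^{-c_0(L-s)}\big)\ip{Px}{x}.
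\end{equation}

Instants in a block may coincide, but this can be removed. If each instant is moved by less than $\delta$, the new operator is at least $G_{s+\delta}-o(1)I$, while $W_{s+\delta}\geq W_s-o(1)I$, uniformly in $s$ as $\delta\to0$. (Both operators are set to zero beyond $L$.) Thus, \emph{after an arbitrarily small increase of $\kappa$ in \eqref{domination}, the instants may be taken distinct and in $(0,L)$.}

Below, $\det$ is the Fredholm determinant \cite{Si}.

\begin{lemma}\label{threshold}
Let $\kappa>1$, $\ell:=1/\kappa$, and let $L$, $\Theta$ and $r$ be arbitrary. There is a block such that, for every $s\in[0,L]$, the operator $X_s:=I+(G_s-\ell W_s)/(1-\ell)$ is positive and invertible, and
\begin{equation}\label{count}
\#\{j:t_j>s\}\,\log\kappa\leq\log\det X_s+(1-\ell)|r|(L-s).
\end{equation}
In particular, \eqref{domination} holds.
\end{lemma}

\begin{proof}
We build the block while $s$ decreases from $L$, starting from $X=I$. For the current operator $X$, put
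\[
z_k:=(1-\ell)^{-1}\ip{X^{-1}g_k(s)}{g_k(s)}.
\]
As long as some $k$ satisfies $z_k\geq(\kappa-1)r_k$, add $(s,k)$ to the block and update $X$. When there is no such $k$, let $s$ decrease until one appears.

An addition multiplies $\det X$ by $1+z_k/r_k\geq\kappa$. Between additions, $\log\det X$ decreases at the speed $\ell\sum_kz_k\leq(1-\ell)|r|$. So at any stage with $N$ additions made,
\begin{equation}\label{stage}
N\log\kappa\leq\log\det X+(1-\ell)|r|(L-s).
\end{equation}
Between additions, $X$ is continuous in trace norm and $\det X$ is bounded away from zero. Hence $X$ stays positive and invertible.

It remains to bound $N$. We have $X\leq I+\sum_{j=1}^Ny_j\otimes y_j$, where the $y_j$ lie in the compact set of all vectors $y=((1-\ell)r_k)^{-1/2}g_k(t)$. Choose an orthogonal projection $\Pi$ of finite rank $d$ with $4\|y-\Pi y\|^2\leq\log\kappa$ on this set. From $y\otimes y\leq2\Pi y\otimes\Pi y+2(y-\Pi y)\otimes(y-\Pi y)$ we get
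\[
\log\det X\leq d\log(1+CN)+\tfrac12N\log\kappa .
\]
Together with \eqref{stage}, this bounds $N$. So the construction reaches $s=0$, and \eqref{stage} gives \eqref{count}.
\end{proof}

Time invariance lets us estimate the determinant in \eqref{count}.

\begin{lemma}\label{rates}
There are numbers $c_k\in[0,\ip{Pb_k}{b_k}]$, $1\le k\le m$, depending only on the system, with the following property. Let $\Theta=1$, $\kappa=1/\ell>1$, $r\in(0,\infty)^m$ and $\eta>0$. For all large $L$, there is a block of length $L$ with prices $r$ that satisfies \eqref{domination} and
\begin{equation}\label{rateineq}
|n|\log\kappa\leq\I+(1-\ell)|r|+\frac1{1-\ell}\sum_kc_k\Big(\frac{n_k}{r_k}-1\Big)+\eta(1+|n|).
\end{equation}
Here $n_kL$ is the number of impulses of controller $k$ in the block.
\end{lemma}

\begin{proof}
We work on a horizon $L+a$, with $a$ chosen below. Since $\Theta=1$,
\[
-\frac{d}{ds}\log\det(I+W_s)=\sum_k\ip{(I+W_s)^{-1}O_sb_k}{O_sb_k}=\I .
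\]
Hence $\log\det(I+W_0)=\I(L+a)$.

The number $c_k(t):=\ip{(I+W_0)^{-1}g_k(t)}{g_k(t)}$ is the optimal cost for a state that starts from $0$ and receives the jump $b_k$ at time $t$. That is,
\[
c_k(t)=\min\Big\{\int_0^t\big(\ip{Qx}{x}+|v|^2\big)+\ip{P(x(t)+b_k)}{x(t)+b_k}\;:\;x'=Ax+Bv,\ x(0)=0\Big\}.
\]
This does not depend on the horizon. It is nonincreasing in $t$, because a control can be delayed, and $c_k(0)=\ip{Pb_k}{b_k}$. Let $c_k:=\lim_{t\to\infty}c_k(t)$, and fix $a$ so that $c_k(a)\leq c_k+\eta(1-\ell)r_k$ for all $k$.

Take the block of Lemma \ref{threshold}, and keep its instants in $(a,L+a]$. With $D:=I+W_0$, we have $X_a-D\leq(G_a-W_a)/(1-\ell)$. By concavity of $\log\det$,
\[
\log\det X_a\leq\log\det D+\tr\big(D^{-1}(X_a-D)\big)\leq\I(L+a)+\frac{L}{1-\ell}\sum_k\Big(c_k(a)\frac{n_k}{r_k}-c_k\Big).
\]
Insert this in \eqref{count} with $s=a$ and divide by $L$. This gives \eqref{rateineq} when $L\geq\I a/\eta$. Finally, translate $[a,L+a]$ to $[0,L]$.
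\end{proof}

\subsection{Proof of Theorem \ref{upper}}

By Lemma \ref{feedback}, it suffices to construct the schedule. Choose $\kappa_0\in(1,\kappa)$ with $R\varphi(\kappa_0)>\I$. Put $\ell:=1/\kappa_0$ and $\lambda:=(\kappa/\kappa_0)^{1/4}$.

\medskip
\noindent\emph{Step 1. We join blocks together.}

A \emph{main block} is a block given by Lemma \ref{rates} for $\kappa_0$, with its instants separated so that \eqref{domination} holds with $\kappa_0\lambda$. With terminal weight $\lambda^2P$, its optimal cost from any $(s,x)$ is at most $\kappa_0\lambda^3\ip{Px}{x}$.

We also fix one \emph{buffer block}. Take $\Theta:=\kappa_0\lambda^3$, all prices equal to $R$, and a length $L_1$ with $1+(\Theta-1)e^{-c_0L_1}\leq\lambda$. Apply Lemma \ref{threshold} with $\lambda^{1/2}$, and separate the instants so that \eqref{domination} holds with $\lambda$. Adding an instant if necessary, we may assume that the buffer has $N_1\geq1$ instants. By \eqref{blockcost}, its optimal cost with terminal weight $\Theta P$ is at most $\lambda\Theta\ip{Px}{x}=\kappa\ip{Px}{x}$ from any time. From its left end, this cost is at most $\lambda^2\ip{Px}{x}$.

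Let main blocks and buffers alternate along the time axis. The optimal cost of each block from its left end is at most the terminal cost of the preceding block. Using the optimal control in each block in turn, we get by telescoping a total cost of at most $\kappa\ip{Px}{x}$ from any initial time. This cost is computed with the prices of the blocks. So a periodic arrangement is $\kappa$-optimal provided that each $\rho_k$ is at most the price of controller $k$ in every block used.

\medskip
\noindent\emph{Step 2. We choose the prices.}

Let $\eta\in(0,1)$ be small, and let $\mathcal S:=\{r:r_k\geq3\eta\text{ for all }k,\ |r|=R\}$. Choose finitely many points $r^i\in\mathcal S$ and a continuous partition of unity $(\pi_i)$ on $\mathcal S$ such that $\max_k|r_k-r^i_k|\leq\eta^2$ whenever $\pi_i(r)>0$. Take main blocks with prices $r^i$, tolerance $\eta$ and a common length $L\geq N_1/\eta$. Let $n^i$ be their rate vectors, and put $n(r):=\sum_i\pi_i(r)n^i$.

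If $\pi_i(r)>0$, then $1/r^i_k\leq(1+\eta)/r_k$. So \eqref{rateineq} gives, for $n=n(r)$,
\begin{equation}\label{averaged}
|n|\log\kappa_0\leq\I+(1-\ell)R+\frac1{1-\ell}\sum_kc_k\Big((1+\eta)\frac{n_k}{r_k}-1\Big)+\eta(1+|n|).
\end{equation}
By Brouwer's theorem, the map
\[
r\mapsto\Big(3\eta+(R-3m\eta)\frac{n_k(r)+\eta}{|n(r)|+m\eta}\Big)_{k=1}^m
\]
has a fixed point $r\in\mathcal S$. At this point, $n_k+\eta=y(r_k-3\eta)$ for all $k$, with one number $y>0$.

Suppose that $y\geq1$. Then $n_k/r_k\leq y$ and $yR-4m\eta y\leq|n|\leq yR$. Since $\sum_kc_k\leq\I$, \eqref{averaged} yields
\[
\big(R\varphi(\kappa_0)-\I\big)+(y-1)\Big(R\log\kappa_0-\frac{\I}{1-\ell}\Big)\leq C\eta y,
\]
where $C$ depends only on $m,R,\I,\kappa_0$. Both $R\varphi(\kappa_0)-\I$ and $R\log\kappa_0-\I/(1-\ell)$ are positive, because $\varphi(\kappa_0)\leq(1-\ell)\log\kappa_0$. So the left side is at least $y$ times a positive constant, which is impossible for small $\eta$. Hence $y<1$, and $n_k\leq r_k-4\eta$ for all $k$.

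\medskip
\noindent\emph{Step 3. We form the schedule.}

Replace $(\pi_i(r))$ by a rational probability vector with the same support, changing each $n_k$ by at most $\eta$. Let one period consist of the main blocks in these proportions, each followed by the buffer. Then
\[
\rho_k\leq n_k+\eta+N_1/L\leq r_k-2\eta .
\]
This is less than $R$, and less than $r_k^i$ for every main block used. By Step 1, the schedule is $\kappa$-optimal. Its rate is at most $|r|=R$. \qed

\section{Proof of main results (Part II)}

This section proves Theorems \ref{lower} and \ref{individual}.

\subsection{Preliminary lemmas}

A \emph{spectrum} is a finite set $Z\subset\{\re z>0\}$ that is closed under conjugation. Let $\E(Z)$ be the space of real-valued functions on $[0,\infty)$ in the complex span of $\{e^{-zt}:z\in Z\}$. Put
\[
\I(Z):=2\sum_{z\in Z}\re z .
\]
To a single-input schedule of rate $\rho$ we attach the periodic measure $\mu:=\rho^{-1}\sum_j\delta_{t_j}$, which has mean one. Let $\mathcal M_\theta$ be the set of these measures with $\rho\leq\theta$. For a function $f$ on $[0,\infty)$ and a periodic measure $\nu$, write
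\[
(f\star\nu)(s):=\int_{(s,\infty)}f(t-s)\,d\nu(t),\qquad\|f\|_{\mu,s}^2:=(|f|^2\star\mu)(s),\qquad\|f\|^2:=\int_0^\infty|f|^2dt .
\]

\begin{lemma}\label{link}
Let $Z\neq\emptyset$ be a spectrum and $\lambda>1$. There is a controllable single-input system on $\R^{\#Z}$ with $\I\leq\lambda\I(Z)$ such that every $\kappa$-optimal schedule satisfies
\[
\|f\|_{\mu,s}^2\geq(\lambda\kappa)^{-1}\|f\|^2\quad\text{for all }s\in\R,\ f\in\E(Z).
\]
\end{lemma}

\begin{proof}
Let $A$ be a real matrix whose eigenvalues are simple and form $Z$, and let $b$ be a cyclic vector. The functions $f(t)=\ip{e^{-tA}b}{\xi}$ make up $\E(Z)$. We have $\|f\|^2=\ip{W\xi}{\xi}$, where $W>0$ solves $AW+WA^\top=bb^\top$.

The feedback $v=-b^\top W^{-1}x$ gives the stable matrix $-WA^\top W^{-1}$, and $\frac{d}{dt}\ip{W^{-1}x}{x}=-v^2$ along its trajectories. So if $Q$ is a small enough positive multiple of $I$, then $P\leq\lambda W^{-1}$. Hence $\I\leq\lambda b^\top W^{-1}b=2\lambda\tr A=\lambda\I(Z)$.

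Let $\Sigma$ be $\kappa$-optimal, and let $(u_j)$ be the optimal control from $x_0:=W\xi$ at time $s$. The trajectory is bounded and $e^{-tA}\to0$, so $x_0=-\sum_{t_j>s}e^{-(t_j-s)A}bu_j$. Pairing with $\xi$, we get
\[
\|f\|^4=\Big(\sum_{t_j>s}f(t_j-s)u_j\Big)^2\leq\|f\|_{\mu,s}^2\,\rho\sum_{t_j>s}u_j^2\leq\|f\|_{\mu,s}^2\,\lambda\kappa\|f\|^2 .\qedhere
\]
\end{proof}

From now until the end of Section 3.2, fix $\theta>0$ and $\delta\in(0,1)$. Given $\mu\in\mathcal M_\theta$, call a time $s$ \emph{good} if
\[
\mu((s,s+t])\leq(1+\delta)t\quad\text{for all }t>0 .
\]
Exceptional sets of times will be measurable and periodic with the period of $\mu$. The \emph{density} of such a set is the proportion of a period that it occupies. We also use the norm
\[
\|f\|_*^2:=\int_0^\infty\sup_{t'\geq t}|f(t')|^2\,dt\geq\|f\|^2 .
\]

\begin{lemma}\label{good}
The good times have density at least $\delta/(1+\delta)$. If $s$ is good and $\psi\geq0$ is nonincreasing, then $(\psi\star\mu)(s)\leq(1+\delta)\int_0^\infty\psi\,dt$. In particular, $\|f\|_{\mu,s}\leq2\|f\|_*$ at good times.
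\end{lemma}

\begin{proof}
The first claim is a form of the rising sun lemma. Let $y$ be a right-continuous function with $dy=(1+\delta)dt-d\mu$, and put $y_-(s):=\inf_{t\geq s}y(t)$. Then $y_-$ is nondecreasing, is $(1+\delta)$-Lipschitz, and grows by $\delta T$ over a period $T$. If $s$ is not good, then $y(s)>y_-(s)$, so $y_-$ is constant just to the right of $s$. Thus $y_-'=0$ almost everywhere outside the good set, and the density bound follows. The second claim follows by integrating over the level sets of $\psi$.
\end{proof}

For $\Omega>0$ and $g\in H^1(\R)$, put
\[
\|g\|_\Omega^2:=\frac12\int_\R\big(\Omega g^2+\Omega^{-1}g'^2\big)dt,\qquad p(\omega):=\frac{\Omega}{\pi(\Omega^2+\omega^2)} .
\]
The function $p$ is a probability density. A \emph{profile} is a real function on $\R$ whose Fourier transform lies in $C_c^\infty(\R)$. By Plancherel's theorem, each profile can be written as
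\begin{equation}\label{profile}
g(t)=\int_\R\gamma(\omega)e^{i\omega t}p(\omega)\,d\omega,\qquad\text{with }\gamma\in C_c^\infty(\R)\text{ and }\|g\|_\Omega^2=\int_\R|\gamma|^2p\,d\omega .
\end{equation}
The next lemma realizes profiles as exponential sums, up to a weak tail $w$ whose square has almost no oscillating component.

\begin{lemma}\label{onescale}
Let $\Omega,\varepsilon>0$, and let $\mathcal G$ be a finite set of profiles. For each large integer $n$, put $\sigma:=\varepsilon/(2n)$. There is a spectrum $Z_n$ with $\I(Z_n)\leq\varepsilon$ such that, for each $g\in\mathcal G$, the space $\E(Z_n)$ contains a function $g+w+r$ with the following properties as $n\to\infty$:
\begin{enumerate}
\item[(a)] $\|r\|_*=o(1)$, and $|w(t)|\leq o(1)e^{-\sigma t}$ uniformly for $t\geq0$;
\item[(b)] $w(t)^2=2\alpha\sigma e^{-2\sigma t}+\psi(t)$, where $0\leq\alpha=\|g\|_\Omega^2/\varepsilon+o(1)$ and
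\[
\Big|\int_0^\infty\psi(t)e^{-i\omega t}dt\Big|\leq\frac{n^{-1/4}}{1+|\omega|}\quad\text{for all }\omega\in\R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let all the functions $\gamma$ in \eqref{profile} be supported in $[-M,M]$, and put $\Delta:=n^{-9/8}$. Sums over $k$ run over $0<|k|\leq M/\Delta$. For $k>0$, let $X_k$ be independent Bernoulli variables with means $p_k:=n\Delta p(k\Delta)$, which tend to zero uniformly. Put $X_{-k}:=X_k$ and $p_{-k}:=p_k$, and define
\[
Z_n:=\{\sigma+ik\Delta:X_k=1\}.
\]
The cardinality of $Z_n$ has mean at most $n\int_{-M}^Mp$ and variance $O(n)$. Since $\int_{-M}^Mp<1$, we have $\#Z_n\leq n$, and hence $\I(Z_n)\leq\varepsilon$, with probability tending to one.

For $g\in\mathcal G$ put
\[
f(t):=\frac{e^{-\sigma t}}n\sum_kX_k\gamma(k\Delta)e^{ik\Delta t},\qquad Y(t):=\frac1n\sum_k(X_k-p_k)\gamma(k\Delta)e^{ik\Delta t}.
\]
Both functions are real, and $f\in\E(Z_n)$. Let $w:=e^{-\sigma t}Y$ and $r:=f-g-w$. By Poisson summation,
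\[
r(t)=(e^{-\sigma t}-1)g(t)+e^{-\sigma t}\Big(\sum_{l\neq0}g(t+2\pi l/\Delta)-\Delta\gamma(0)p(0)\Big).
\]
The first term tends to zero in $\|\cdot\|_*$, since $g$ is a Schwartz function. The bracket is $O(\Delta)$ on $[0,\pi/\Delta]$ and is bounded on $[\pi/\Delta,\infty)$, where $e^{-\sigma t/2}=O(\Delta)$. So the second term is $O(\Delta)e^{-\sigma t/2}$. As $\Delta^2/\sigma\to0$, we obtain $\|r\|_*\to0$.

Next, write $Y(t)^2=\sum_{|j|\leq2M/\Delta}d_je^{ij\Delta t}$, where
\[
d_j=\frac1{n^2}\sum_{k+l=j}(X_k-p_k)(X_l-p_l)\gamma(k\Delta)\gamma(l\Delta).
\]
By \eqref{profile}, $\mathbb Ed_0=(\|g\|_\Omega^2+o(1))/n$. For $j\neq0$, only the term $k=l$ can have nonzero mean, so $\mathbb Ed_j=O(n^{-2})$.

There are $O(n^{9/8})$ independent variables, and changing one of them changes $d_j$ by $O(n^{-2})$. Recall the bounded differences inequality \cite{McD}: a real function of $N$ independent variables, each of which affects it by at most $c$, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(Nc^2))$. Applied to real and imaginary parts, it gives
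\[
\mathbb P\big(|d_j-\mathbb Ed_j|>n^{-7/5}\big)\leq4\exp(-c'n^{3/40})
\]
for some $c'>0$. For large $n$, we can therefore fix an outcome with $\#Z_n\leq n$ and $|d_j-\mathbb Ed_j|\leq n^{-7/5}$ for all $j$ and all $g\in\mathcal G$.

For this outcome, $\sup Y^2\leq\sum_j|d_j|=O(n^{-11/40})$, which completes (a). Put $\alpha:=d_0/(2\sigma)$ and $\psi(t):=e^{-2\sigma t}\sum_{j\neq0}d_je^{ij\Delta t}$. Then $\alpha\geq0$ and $\alpha\to\|g\|_\Omega^2/\varepsilon$. The integral in (b) is bounded by
\[
\sum_{j\neq0}\frac{|d_j|}{|2\sigma+i(\omega-j\Delta)|}\leq\frac{Cn^{-7/5}\Delta^{-1}\log n}{1+|\omega|}=\frac{Cn^{-11/40}\log n}{1+|\omega|}.
\]
Since $11/40>1/4$, this proves (b).
\end{proof}

Property (b) controls the samples of the tail unless the schedule has large clusters of instants. A cluster of a given size matters at only one time scale. We therefore spread the construction over many scales.

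\begin{lemma}\label{manyscales}
Let $\Omega,\varepsilon,\eta>0$, and let $\mathcal G$ be a finite set of profiles. There is a spectrum $Z$ with $\I(Z)\leq\varepsilon$, and for each $g\in\mathcal G$ a function $g+w_g+r_g\in\E(Z)$, such that
\[
\|r_g\|_*\leq\eta,\qquad\sup|w_g|\leq\eta,\qquad\|w_g\|^2\geq\varepsilon^{-1}\|g\|_\Omega^2-\eta .
\]
Moreover, for every $\mu\in\mathcal M_\theta$ and every good $s$ outside a set of density at most $\eta$,
\begin{equation}\label{tail}
\|w_g\|_{\mu,s}^2\leq(1+\delta)\varepsilon^{-1}\|g\|_\Omega^2+\eta\quad\text{for all }g\in\mathcal G .
\end{equation}
\end{lemma}

\begin{proof}
Fix a large integer $D$. Apply Lemma \ref{onescale} with $\varepsilon/D$ in place of $\varepsilon$, for integers $n_1,\dots,n_D$ with $n_{i+1}^{1/4}>n_i^2$. We attach the index $i$ to the resulting objects. Here $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $\mu$ and in good $s$, by choosing $n_1,\dots,n_D$ successively large once $D$ is fixed. Put
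\[
Z:=\bigcup_iZ_{n_i},\qquad w_g:=\frac1D\sum_iw_i,\qquad r_g:=\frac1D\sum_ir_i .
\]
Then $\I(Z)\leq\varepsilon$, $\|r_g\|_*=o(1)$ and $\sup|w_g|=o(1)$. Furthermore,
\begin{equation}\label{square}
w_g^2=\frac1{D^2}\sum_i2\alpha_i\sigma_ie^{-2\sigma_it}+\frac2{D^2}\sum_{i<i'}w_iw_{i'}+\frac1{D^2}\sum_i\psi_i .
\end{equation}
The first term is nonincreasing and has integral $\|g\|_\Omega^2/\varepsilon+o(1)$. In the second term, $|w_iw_{i'}|\leq e^{-\sigma_it}\sup|w_{i'}|$, a nonincreasing function with integral $o(1)$. The third term has integral $o(1)$, by Lemma \ref{onescale}(b) at $\omega=0$. This proves the lower bound for $\|w_g\|^2$. By Lemma \ref{good}, \eqref{tail} will follow once we show that $D^{-2}\sum_i\psi_i\star\mu$ is small at most good times.

For each $i$, write $\mu=\mu_i^0+\mu_i^1+\mu_i^2$ by sorting the atoms $t$ of $\mu$ according to whether $\mu([t,t+1])$ lies in $[0,n_i^{1/4}]$, in $(n_i^{1/4},n_i^2]$, or in $(n_i^2,\infty)$.

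\emph{Small clusters.} Each interval of length one has $\mu_i^0$-measure at most $n_i^{1/4}$, as one sees from its first atom of $\mu_i^0$. So, with $k(t):=e^{-t}$, the function $k\star\mu_i^0$ is bounded by $2n_i^{1/4}$ and has mean at most one. By Lemma \ref{onescale}(b), each Fourier coefficient of the periodic function $\psi_i\star\mu_i^0$ is at most $n_i^{-1/4}$ times that of $k\star\mu_i^0$ in modulus. By Parseval's identity, the mean of $|\psi_i\star\mu_i^0|^2$ is at most $2n_i^{-1/4}=o(1)$.

\emph{Intermediate clusters.} We have $\int_0^\infty|\psi_i|\leq\|w_i\|^2+\alpha_i\leq CD$, where $C$ depends only on $\mathcal G,\Omega,\varepsilon$. The ranges $(n_i^{1/4},n_i^2]$ are disjoint, so $\sum_i\mu_i^1\leq\mu$. Hence the mean of $D^{-2}\sum_i|\psi_i\star\mu_i^1|$ is at most $C/D$.

\emph{Large clusters.} If $s$ is good and $t>s$, then $\mu([t,t+1])\leq2(t-s+1)$. So $\mu_i^2$ has no mass in $(s,s+n_i^2/2-1]$. Since $|\psi_i(t)|\leq e^{-2\sigma_it}$ for large $n_i$, Lemma \ref{good} gives
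\[
|(\psi_i\star\mu_i^2)(s)|\leq2\sigma_i^{-1}e^{-\sigma_i(n_i^2/2-1)}=o(1).
\]

Thus, on the good set, $|D^{-2}\sum_i\psi_i\star\mu|$ is bounded by a periodic function of mean at most $C/D+o(1)$. Choose first $D$ and then the $n_i$ large. Markov's inequality and a union bound over $\mathcal G$ give \eqref{tail}.
\end{proof}

\subsection{Key proposition}

For $a>0$ and $x\in(0,1]$, let $\mathcal P(a,x)$ be the following statement.
\begin{quote}
For every $\eta>0$, there is a spectrum $Z$ with $\I(Z)\leq a$ such that, for every $\mu\in\mathcal M_\theta$ and every good $s$ outside a set of density at most $\eta$, some $F\in\E(Z)$ satisfies $\|F\|=1$ and $\|F\|_{\mu,s}^2\leq(1+\delta)(x+\eta)$.
\end{quote}
The spectrum is chosen before $\mu$, whereas $F$ may depend on $\mu$ and $s$. By Lemma \ref{good}, $\mathcal P(a,1)$ holds for every $a>0$, with $Z=\{a/2\}$.

\begin{lemma}\label{step}
Let $\varepsilon>0$ and $\beta\in(0,1)$. Then $\mathcal P(a,x)$ implies $\mathcal P(a+\varepsilon,x')$, where
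\begin{equation}\label{recursion}
x':=\frac{(1-\beta)^2x+E}{1+E},\qquad E:=\frac{(1+\delta)\theta x\beta^2}{\varepsilon}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$ be small, and take $Z$ from $\mathcal P(a,x)$. Constants in $O(\eta)$ will depend only on $\theta$ and $\varepsilon$. Extend each $F\in\E(Z)$ evenly to $\R$. Since $\E(Z)$ has finite dimension, there are $C,c>0$ such that $|F|+|F'|\leq Ce^{-c|t|}$ whenever $\|F\|=1$.

\medskip
\noindent\emph{Step 1. We interpolate $F$ at the instants.}

Let $\mu,s,F$ be as in $\mathcal P(a,x)$, and let $\tau_j:=t_j-s$ for $t_j>s$. For $\Omega\geq2c$, define
\[
\chi(t):=\max_je^{-\Omega|t-\tau_j|},\qquad g_0:=F\chi .
\]
Then $g_0(\tau_j)=F(\tau_j)$ for all $j$, however close together the instants are. Since $|\chi'|=\Omega\chi$ almost everywhere,
\[
\|g_0\|_\Omega\leq\Big(\int_\R\Omega F^2\chi^2\Big)^{1/2}+\Big(\frac1{2\Omega}\int_\R F'^2\Big)^{1/2}.
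\]
The kernel $\Omega e^{-2\Omega|t|}$ has integral one, and $\sum_j\delta_{t_j}\leq\theta\mu$. So Lemma \ref{good} gives
\[
\int_\R\Omega F^2\chi^2\leq\sum_j\int_\R F(t)^2\,\Omega e^{-2\Omega|t-\tau_j|}dt\leq\sum_j\Big(F(\tau_j)^2+\frac{C'}{\Omega}e^{-c\tau_j}\Big)\leq\theta\|F\|_{\mu,s}^2+\frac{C''}\Omega ,
\]
where $C',C''$ depend only on $C,c,\theta$. We can therefore fix $\Omega\geq\eta^{-2}$, independent of $\mu,s,F$, so that
\[
\|g_0\|_\Omega^2\leq(1+\delta)\theta x+O(\eta).
\]

\noindent\emph{Step 2. We reduce to finitely many profiles.}

The functions $g_0$ that arise in Step 1 are uniformly Lipschitz and bounded by $Ce^{-c|t|}$. So they form a totally bounded set for $\|\cdot\|_*$. Divide this set into finitely many parts of diameter at most $\eta$. In each part, pick a function at which $\|\cdot\|_\Omega^2$ is within $\eta$ of its infimum on that part.

Convolve each chosen function with a real even approximate identity whose Fourier transform lies in $C_c^\infty$ and is bounded by one. The result is a profile, and the norm $\|\cdot\|_\Omega$ does not increase. The convolutions converge uniformly and have uniform rapid decay, so they converge in $\|\cdot\|_*$. We thus obtain a finite set $\mathcal G$ of profiles such that each $g_0$ has a companion $g\in\mathcal G$ with
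\begin{equation}\label{companion}
\|g-g_0\|_*\leq2\eta,\qquad\|g\|_\Omega^2\leq(1+\delta)\theta x+O(\eta),\qquad\|g\|\leq(2/\Omega)^{1/2}\|g\|_\Omega=O(\eta).
\end{equation}

\noindent\emph{Step 3. We correct $F$.}

Apply Lemma \ref{manyscales} to $\mathcal G$, with tolerance $\eta\min\{1,c/C\}$, and call the resulting spectrum $Z'$. It does not depend on $\mu$, and $\I(Z\cup Z')\leq a+\varepsilon$. Let $s$ be good and lie outside both exceptional sets, whose union has density at most $2\eta$. Put
\[
\widetilde F:=F-\beta(g+w_g+r_g)\in\E(Z\cup Z'),\qquad E_g:=\beta^2\|g\|_\Omega^2/\varepsilon\leq E+O(\eta).
\]
By \eqref{companion} and Lemma \ref{good}, $\widetilde F$ is within $O(\eta)$ of $(1-\beta)F-\beta w_g$ for $\|\cdot\|_{\mu,s}$. It is within $O(\eta)$ of $F-\beta w_g$ for $\|\cdot\|$. Since $|Fw_g|\leq\eta ce^{-ct}$, both inner products of $F$ and $w_g$ are $O(\eta)$. Lemma \ref{manyscales} now gives
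\[
\|\widetilde F\|_{\mu,s}^2\leq(1+\delta)\big((1-\beta)^2x+E_g\big)+O(\eta),\qquad\|\widetilde F\|^2\geq1+E_g-O(\eta).
\]
The quotient $((1-\beta)^2x+E_g)/(1+E_g)$ increases with $E_g$. Hence $\|\widetilde F\|_{\mu,s}^2\leq(1+\delta)(x'+O(\eta))\|\widetilde F\|^2$. As $\eta$ was arbitrary, $\mathcal P(a+\varepsilon,x')$ follows.
\end{proof}

\begin{proposition}\label{key}
Let $\theta>0$, $\kappa>1$ and $a>\theta\varphi(\kappa)$. There is a spectrum $Z$ with $\I(Z)\leq a$ such that, for every $\mu\in\mathcal M_\theta$, some $s\in\R$ and $f\in\E(Z)$ satisfy
\[
\|f\|_{\mu,s}^2<\kappa^{-1}\|f\|^2 .
\]
\end{proposition}

\begin{proof}
Put $x_1:=(1+\delta)^{-2}\kappa^{-1}$, and choose $\delta$ and $a_0>0$ so small that
\[
2a_0+(1+\delta)\theta\varphi(1/x_1)<a .
\]
Starting from $\mathcal P(a_0,1)$, one application of Lemma \ref{step} gives $\mathcal P(2a_0,x_0)$ for some $x_0<1$.

As long as the current value $x$ lies in $[x_1,x_0]$, apply Lemma \ref{step} with
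\[
\varepsilon:=(1+\delta)\theta\tau,\qquad\beta:=\frac{\tau}{1-x},
\]
where $\tau>0$ is small and fixed. Then $E=x\tau/(1-x)^2$, and \eqref{recursion} becomes
\[
x'=x-\frac{x}{1-x}\,\tau+O(\tau^2),
\]
uniformly on $[x_1,x_0]$. Since $\frac{d}{dx}\varphi(1/x)=-(1-x)/x$, this means that
\[
\varphi(1/x')=\varphi(1/x)+\tau+O(\tau^2).
\]
So we reach a value $x\leq x_1$ after at most $\varphi(1/x_1)/\tau+O(1)$ steps. The first argument of $\mathcal P$ is then at most $2a_0+(1+\delta)\theta\varphi(1/x_1)+O(\tau)$. For small $\tau$, this proves $\mathcal P(a,x_1)$.

Use this statement with $\eta<\min\{\delta/(1+\delta),\delta x_1\}$. By Lemma \ref{good}, every $\mu\in\mathcal M_\theta$ has a good time $s$ outside the exceptional set. At that time, $\|F\|_{\mu,s}^2<(1+\delta)^2x_1=\kappa^{-1}$ for some $F\in\E(Z)$ with $\|F\|=1$.
\end{proof}

\subsection{Proofs of Theorems \ref{lower}--\ref{individual}}

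\begin{proof}[Proof of Theorem \ref{lower}]
We may assume that $c>0$. Choose $\lambda>1$ with $c\lambda^2\varphi(\lambda\kappa)\leq1$. Apply Proposition \ref{key} with $\theta=1$, with $\lambda\kappa$ in place of $\kappa$, and with $a=\lambda\varphi(\lambda\kappa)$. For the resulting $Z$, take the system of Lemma \ref{link}. It has no $\kappa$-optimal schedule of rate at most one, while $c\,\I\leq c\lambda^2\varphi(\lambda\kappa)\leq1$. This proves the first claim. Together with Theorem \ref{upper}, it gives \eqref{exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{individual}]
(i) For the inequality, we may assume that $h_A>0$. Let $H_u$ be the invariant subspace of $A$ that belongs to the eigenvalues with positive real part. Let $D_j>0$ be the determinant of the form $\ip{P_j\cdot}{\cdot}$ on $H_u$. With $b=b_{k_j}$, the minimum in \eqref{DP} is the quadratic form
\[
y\mapsto\ip{P_jy}{y}-\frac{\ip{P_jb}{y}^2}{\rho_{k_j}+\ip{P_jb}{b}}
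\]
evaluated at $y=x(t_j)$. This is a rank-one modification of $\ip{P_j\cdot}{\cdot}$. By the Cauchy--Schwarz inequality, its determinant on $H_u$ is at least $D_j/(1+\ip{P_jb}{b}/\rho_{k_j})$. Since $P_j\leq\kappa P$, \eqref{DP} with $s=t_{j-1}$ gives
\[
D_{j-1}\geq e^{2h_A(t_j-t_{j-1})}D_j\big(1+\kappa\ip{Pb_{k_j}}{b_{k_j}}/\rho_{k_j}\big)^{-1}.
\]
Multiplying over one period and using Jensen's inequality, we obtain
\[
2h_A\leq\sum_{k:\,\rho_k>0}\rho_k\log\Big(1+\frac{\kappa\ip{Pb_k}{b_k}}{\rho_k}\Big)\leq\rho\log\Big(1+\frac{\kappa\I}{\rho}\Big).
\]

For the limit, let $\eta\in(0,1)$, and let $P^\eta\leq P$ and $\I^\eta$ belong to $(A,B,\eta Q)$. A schedule that is $\eta\kappa$-optimal for this system is $\kappa$-optimal for $(A,B,Q)$. Theorem \ref{upper} therefore gives $\rho_*(\kappa)\leq\I^\eta/\varphi(\eta\kappa)$ for $\kappa>1/\eta$. Hence $\limsup_{\kappa\to\infty}\rho_*(\kappa)\log\kappa\leq\I^\eta$.

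The eigenvalues of $A-BB^\top P^\eta$ are the stable eigenvalues of the Hamiltonian matrix
\[
\begin{pmatrix}A&-BB^\top\\-\eta Q&-A^\top\end{pmatrix},
\]
whose spectrum is symmetric about the imaginary axis. At $\eta=0$ this matrix is block triangular. By continuity of eigenvalues, counted with multiplicity,
\[
\I^\eta=\tr A-\tr(A-BB^\top P^\eta)\longrightarrow\sum_{z\in\sigma(A)}(\re z+|\re z|)=2h_A\quad\text{as }\eta\to0 .
\]
So the upper limit is at most $2h_A$, and $\rho_*(\kappa)\to0$. The matching lower limit follows from $2h_A\leq\rho\log\kappa+\rho\log(1+\I/\rho)$, because the last term tends to zero with $\rho$.

(ii) Put $\sigma:=1/(16n)$ and $\Delta:=\sigma/(3\sqrt\kappa)$. Define
\[
J:=\{1,\dots,n\}\cup\{2n,3n,\dots,(n+1)n\},\qquad Z:=\{\sigma\pm ij\Delta:j\in J\}.
\]
Then $\#Z=4n$ and $\I(Z)=1/2$. Take the system of Lemma \ref{link} with $\lambda=2$, so that $\I\leq1$.

Consider equidistant instants $t_j=t_0+j/\rho$ with $2\pi\rho\leq n^2\Delta$. Some multiple of $2\pi\rho$ lies in $[n^2\Delta/2,n^2\Delta]$. It is within $\Delta$ of $q\Delta$ for an integer $q\in[n^2/2,n^2]$. Every such $q$ equals $l-l'$ with $l,l'\in J$. Let
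\[
f(t):=e^{-\sigma t}\big(e^{il\Delta t}-e^{il'\Delta t}\big),
\]
whose real and imaginary parts lie in $\E(Z)$. Since $n^2\geq12\sqrt\kappa$, we have $q\Delta\geq2\sigma$. Therefore
\[
\|f\|^2=\frac1\sigma-\frac{4\sigma}{4\sigma^2+q^2\Delta^2}\geq\frac1{2\sigma}.
\]
At the points $t=j/\rho$ with $j\geq1$, we have $|f(t)|^2\leq\Delta^2t^2e^{-2\sigma t}\leq\Delta^2\sigma^{-2}e^{-\sigma t}$. Hence
\[
\|f\|_{\mu,t_0}^2\leq\frac{\Delta^2}{\sigma^3}\leq\frac2{9\kappa}\|f\|^2<\frac1{2\kappa}\|f\|^2 .
\]
By Lemma \ref{link}, the schedule is not $\kappa$-optimal. So a $\kappa$-optimal equidistant schedule has $\rho>n^2\Delta/(2\pi)=n/(96\pi\sqrt\kappa)$.
\end{proof}

\section{Conclusions and perspectives}

For stabilizable systems with finitely many bounded inputs and a coercive state weight, periodic impulses achieve the LQ cost up to a factor $\kappa$ at any average rate above $\tr(B^*PB)/\varphi(\kappa)$. For every $\kappa$, finite-dimensional single-input systems show that no smaller constant is possible. A bound of this kind needs unevenly spaced instants.

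The following questions are not settled here.
\begin{itemize}
\item Does the constant in \eqref{exact} survive if the gaps between instants are bounded below in terms of $\I$ and $\kappa$?
\item Our extremal systems have very large dimension. How does the supremum in \eqref{exact} behave when the dimension is fixed?
\item What replaces $\I$ for unbounded control operators, or for impulses of positive duration?
\end{itemize}

\end{document}
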